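# Statistical Mechanics of Optimal Space and Time Domain Ensembles of Linear Perceptrons

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An ensemble can be formed from different students (the space domain) or from copies of a student saved at different times (the time domain). Miyoshi, Uezu and Okada found the time domain twice as effective at a fixed learning rate. We ask what each domain can achieve with a given number of examples when all learning rate schedules and weights are chosen optimally in advance.

The model is a linear perceptron with a noisy teacher and Gaussian inputs of condition number at most $\kappa$. We take the worst input spectrum and let the dimension, the number of examples per dimension and $\kappa$ tend to infinity, in this order. On average at most $P$ students use each example, and each student supplies at most $K$ copies. For noiseless students, we prove that the optimal excess error is asymptotic to the statistical limit multiplied by

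$$\Psi(h)=\frac h4\sum_{j\in\mathbb Z}\operatorname{sech}^2\frac{jh}{2}.$$

Here $h=(\ln\kappa)/P$ for positive weights with $K=\kappa^{o(1)}$, and $h=(\ln\kappa)/(PK)$ for real weights. In the first case we also obtain the exact effect of student noise. In particular, with positive weights and $K=o(\ln\kappa)$, an ensemble of $K$ students is $K$ times as effective as an ensemble of $K$ copies of one student.

*Keywords*: ensemble learning, online learning, generalization error, lower bound, learning rate schedule

## 2 Introduction

An online learner sees each example once. If the teacher is noisy and the learning rate is constant, the student keeps fluctuating, and combining several students can reduce the resulting error.

Hara and Okada [1] showed that infinitely many linear students trained on common examples have half the error of one. Miyoshi, Uezu and Okada [2] instead combined copies of one student taken at different times, which they called brothers (see also [3]). With unit learning rate, equal teacher and student noise, and long waiting times, infinitely many brothers have a quarter of the error of one. They concluded that the time domain is twice as effective, and attributed this to the brothers' use of different examples.

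That comparison fixes the learning rate and lets the number of examples grow freely. To see how far either method can be improved, one should fix the number of examples and optimize the learning rates. For isotropic inputs this leaves little room for ensembles. For example, Urbanczik [4] showed that a single perceptron with a suitably transformed rule matches an ensemble of differently initialized perceptrons.

More room remains when the input covariance has a large condition number $\kappa$. The average of all iterates attains the statistical limit [5]. For a single final iterate, the schedules of Ge et al. [6] and Pan, Ye and Zhang [7] lose a factor logarithmic in the condition number in the worst case, and lower bounds are known for particular schedules [6–8]. Shen and Li [9] recently characterized minimax convex averages of one run with prescribed rates. They also found a logarithm caused by different scales competing for examples. Averages of runs on disjoint data [10] and combinations of constant-rate filters on common data [11] have been analyzed as well. To our knowledge, the optimum over several runs with arbitrary schedules on common data has not been determined, even in order of magnitude.

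In this paper we determine this optimum, with its leading constant, for the worst spectrum in the limit of large dimension, long time and large $\kappa$. Schedules and weights are arbitrary but do not depend on the examples. We prove lower bounds and construct ensembles that attain them.

- With positive weights, letting $P=o(\ln\kappa)$ students share each example divides the excess error by $P$. Taking $\kappa^{o(1)}$ brothers from each student gives no further gain at leading order.
- With real weights, noiseless students and no limit on the number of students, $K$ brothers per student are worth exactly a $K$-fold increase of $P$.

The function $\Psi$ describes the whole crossover to the statistical limit.

The proofs adapt three classical ideas: the positivity of best exponential approximations to completely monotone functions [12, 13], the interpolation method of Cohn and Kumar for energy minimization [14], and the reverse maximal inequality of Riesz and Stein [15]. We prove the versions that we need.

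## 3 Model

We use the model of [2], with anisotropic inputs and time-dependent learning rates. There are a teacher $\boldsymbol B$ and finitely many students $\boldsymbol J_a^m$ in $\mathbb R^N$, where $m$ counts examples. All components of $\boldsymbol B$ and of the $\boldsymbol J_a^0$ are independent $\mathcal N(0,1)$ variables. The inputs have independent components

$$x_i^m\sim\mathcal N(0,\lambda_i/N),\qquad 1/\kappa\le\lambda_i\le1 .$$

As $N\to\infty$, the empirical distribution of the $\lambda_i$ converges to a spectrum $\nu$. The case in [2] is $\lambda_i=1$. We write $L=\ln\kappa$.

There are $tN$ examples, and student $a$ follows the gradient rule

$$\boldsymbol J_a^{m+1}=\boldsymbol J_a^m+\eta_a(m/N)\left(\boldsymbol B\cdot\boldsymbol x^m+n_B^m-\boldsymbol J_a^m\cdot\boldsymbol x^m-n_a^m\right)\boldsymbol x^m. \tag{1}$$

The noises $n_B^m\sim\mathcal N(0,\sigma_B^2)$ and $n_a^m\sim\mathcal N(0,\sigma_J^2)$ are independent, with $\sigma_B>0$ and $\sigma_J\ge0$ fixed. Each schedule $\eta_a$ is nonnegative, bounded and piecewise continuous on $[0,t]$.

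Student $a$ supplies at most $K$ brothers $\boldsymbol J_{ak}=\boldsymbol J_a^{\lfloor t_{ak}N\rfloor}$, where $t_{ak}\le t$. Their weights are $C_{ak}$. We consider both positive weights, as in [2], and real weights. No condition is imposed on their sum.

Let $P(s)$ be the number of students with $\eta_a(s)>0$. We say that the *load* is at most $P$ if

$$\frac1t\int_0^tP(s)\,ds\le P. \tag{2}$$

The load is the average number of updates per example. The total number of students is not restricted.

A *design* is a choice of the number of students, the schedules, the times and the weights. It is deterministic and independent of $N$. It may depend on $t$, $\nu$ and the noise variances.

## 4 Theory

### 4.1 Generalization error

As in [2], the ensemble outputs the weighted sum of the brothers' outputs, each with fresh noise, and the error is half the squared difference from the teacher's output. Averaging over all randomness and letting $N\to\infty$ gives

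$$\epsilon_g=\frac12\Big(\sigma_B^2+\sigma_J^2\sum_{a,k}C_{ak}^2\Big)+D,\qquad
D=\lim_{N\to\infty}\frac1{2N}\sum_i\lambda_i\Big\langle\Big(B_i-\sum_{a,k}C_{ak}J_{ak,i}\Big)^2\Big\rangle .$$

The first term is output noise at test time. We study the *excess error* $D$. The classical statistical limit, attained by batch least squares, is $2tD\to\sigma_B^2$.

For a class of designs, define

$$\Phi=\sup_\nu\ \limsup_{t\to\infty}\ \inf_{\text{designs}}2tD, \tag{3}$$

where $\nu$ ranges over spectra on $[1/\kappa,1]$. For load at most $P$ and at most $K$ brothers per student, we write $\Phi_+(P,K)$ if the weights are positive and $\Phi_\pm(P,K)$ if they are real.

### 4.2 Differential equations for order parameters and a formula for the error

Put $\boldsymbol e_a=\boldsymbol J_a-\boldsymbol B$ and $H=\operatorname{diag}(\lambda_i)$. Equation (1) becomes

$$\boldsymbol e_a^{m+1}=(I-\eta_aH/N)\boldsymbol e_a^m+\eta_a\boldsymbol\xi_a^m,\qquad
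\boldsymbol\xi_a=(n_B-n_a)\boldsymbol x-(\boldsymbol x\boldsymbol x^{\mathsf T}-H/N)\boldsymbol e_a . \tag{4}$$

The $\boldsymbol\xi_a^m$ are martingale differences. The Gaussian fourth moment formula gives

$$\langle\xi_{ai}\xi_{a'i}\rangle=\frac{\lambda_i}N\Big(\sigma_B^2+\sigma_J^2\delta_{aa'}+\frac{\langle\boldsymbol e_a\cdot H\boldsymbol e_{a'}\rangle}N\Big)+\frac{\lambda_i^2}{N^2}\langle e_{ai}e_{a'i}\rangle. \tag{5}$$

The moments $\langle e_{ai}e_{a'i}\rangle$ therefore obey a closed linear recursion. Up to $O(N^{-2})$ per step, it is the Euler scheme for the following system, with the empirical spectrum in place of $\nu$:

$$\partial_sq_{aa'}=-\lambda(\eta_a+\eta_{a'})q_{aa'}+\lambda\eta_a\eta_{a'}\left(\sigma_B^2+\sigma_J^2\delta_{aa'}+G_{aa'}\right),\qquad
G_{aa'}(s)=\int\lambda q_{aa'}(\lambda,s)\,\nu(d\lambda). \tag{6}$$

The initial condition is $q_{aa'}(\lambda,0)=1+\delta_{aa'}$. By Gronwall's inequality, the moments converge uniformly to the solution. The matrix $G(s)$ is positive semidefinite, being a limit of Gram matrices.

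Define $\tau_a(s)=\int_0^s\eta_a$, $\tau_{ak}=\tau_a(t_{ak})$ and

$$w_a(\lambda,s)=\eta_a(s)\sum_{k:\,t_{ak}>s}C_{ak}\,\lambda e^{-\lambda(\tau_{ak}-\tau_a(s))},\qquad w=\sum_aw_a, \tag{7}$$

$$r(\lambda)=\int_0^tw\,ds=\sum_{a,k}C_{ak}\left(1-e^{-\lambda\tau_{ak}}\right).$$

Thus $w(\lambda,s)$ is the weight that the ensemble gives to the examples at time $s$, in a direction of variance $\lambda$.

Iterate (4) and form $\sum C_{ak}\boldsymbol J_{ak}-\boldsymbol B$. The contributions of $\boldsymbol B$, of the different $\boldsymbol J_a^0$ and of different time steps are orthogonal. The products of the factors $1-\eta_a\lambda/N$ converge uniformly to exponentials. Hence (5) gives

$$2D=\int\nu(d\lambda)\Big\{\lambda(1-r)^2+\lambda\sum_a\Big(\sum_kC_{ak}e^{-\lambda\tau_{ak}}\Big)^2
+\int_0^t\Big[\sigma_B^2w^2+\sigma_J^2\sum_aw_a^2+\sum_{a,a'}G_{aa'}w_aw_{a'}\Big]ds\Big\}. \tag{8}$$

We also need a bound on $G$. Suppose that $\eta_a\le\eta_*\le1$, and let $\Gamma=\sigma_B^2+\sigma_J^2+\sup_sG_{aa}$. Integrating (6) gives $G_{aa}\le2e^{-2\tau_a/\kappa}+\eta_*\Gamma/2$. It follows that $\Gamma\le2(\sigma_B^2+\sigma_J^2+2)$, and so

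$$G_{aa}(s)\le2e^{-2\tau_a(s)/\kappa}+\eta_*(\sigma_B^2+\sigma_J^2+2),\qquad G_{aa'}^2\le G_{aa}G_{a'a'}. \tag{9}$$

### 4.3 Inequalities for sums of exponentials

At each time, (7) is a sum of few exponentials in $\lambda$. We now bound how widely such a sum can spread over the spectrum.

Assume that $\kappa$ is large, and set

$$b=\sqrt L,\qquad u_-=e^b,\qquad u_+=\kappa e^{-b},\qquad (f,g)=\int_{1/\kappa}^1fg\,\frac{d\lambda}\lambda,\qquad\|f\|^2=(f,f).$$

Let $f_u(\lambda)=\lambda e^{-\lambda u}$ and $g_u=uf_u$. An *$n$-term sum* is a real linear combination of at most $n$ functions $f_u$ with $u\ge0$. The values of $u$ are its *nodes*. Our test function is

$$\varphi=\int_{u_-}^{u_+}f_u\,du=e^{-\lambda u_-}-e^{-\lambda u_+}\in[0,1].$$

Since $\int_0^\infty g_u\,d\lambda/\lambda=1$, and $(g_u,1)=e^{-u/\kappa}-e^{-u}\ge1-2e^{-b}$ for $u\in[u_-,u_+]$, we have

$$(g_u,\varphi)\le1,\qquad(1,\varphi)\ge(L-2b)(1-2e^{-b}). \tag{10}$$

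The overlap of two terms is

$$\int_0^\infty g_ug_{u'}\frac{d\lambda}\lambda=\frac{uu'}{(u+u')^2}=R(\ln u-\ln u'),\qquad R(x)=\frac1{4\cosh^2(x/2)}. \tag{11}$$

The function $R$ is the logistic density, whose Fourier transform is $\pi\omega/\sinh\pi\omega$. By Poisson summation,

$$\Psi(h)=h\sum_{j\in\mathbb Z}R(jh)=1+2\sum_{j\ge1}\frac{2\pi^2j/h}{\sinh(2\pi^2j/h)}. \tag{12}$$

Thus $\Psi$ is continuous, $\Psi(h)\ge\max(1,h/4)$, and $\Psi(h)/h$ is decreasing. Also $\Psi(h)\to1$ as $h\to0$, and $\Psi(h)\sim h/4$ as $h\to\infty$.

The first lemma shows that negative coefficients do not help to approximate $\varphi$, however large they are.

**Lemma 1.** *For every $n$-term sum $S$ there is an $n$-term sum $\tilde S$, with nonnegative coefficients and nodes in $[u_-,u_+]$, such that $\|\varphi-\tilde S\|\le\|\varphi-S\|$.*

*Proof.* We use the following form of Descartes' rule. Let $\zeta$ be a compactly supported signed measure. Suppose that $V$ is a polynomial of degree $z$ with only real roots, and that $V\zeta$ is a nonzero nonnegative measure. Then $\int e^{-xy}\zeta(dy)$ has at most $z$ real zeros, counted with multiplicity. Indeed, applying $V(-d/dx)$ gives a strictly positive function, and by Rolle's theorem each linear factor removes at most one zero.

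Write $S=S_+-S_-$ by separating the signs of the coefficients. Choose a compact interval $\Omega\subset[0,\infty)$ containing $[u_-,u_+]$ and all nodes of $S$. Let $\mathcal C$ be the set of $n$-term sums with nonnegative coefficients and nodes in $\Omega$. For $0\le\theta\le1$, put

$$\varphi_\theta=\varphi+\theta S_-=\int_\Omega f_u\,\mu(du),\qquad E(\theta)=\min_{T\in\mathcal C}\|\varphi_\theta-T\|^2 .$$

The measure $\mu$ is nonnegative and dominates Lebesgue measure on $[u_-,u_+]$. The minimum exists because a bound on $\|T\|$ bounds its coefficients.

Take a minimizer $T=\sum c_jf_{u_j}$ with distinct nodes and all $c_j>0$. Let $\rho=\varphi_\theta-T$ and

$$p(u)=(\rho,f_u)=\int_{1/\kappa}^1\rho(\lambda)e^{-\lambda u}\,d\lambda.$$

Optimality gives $p=0$ at every node, and $p'=0$ at every node interior to $\Omega$. Let $z$ count interior nodes twice and endpoint nodes once. Then $p$ has at least $z$ zeros.

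Take $V\ge0$ on $\Omega$ of degree $z$, with these roots and multiplicities, and let $\zeta=\mu-\sum c_j\delta_{u_j}$. Since $V\zeta=V\mu$, the rule shows that $\rho$ has at most $z$ positive zeros. In particular $\rho\ne0$. Apply the rule again to $\rho\,d\lambda$ on $[1/\kappa,1]$, using a polynomial whose roots are the sign changes of $\rho$. It shows that $p$ has at most $z$ zeros.

The zeros of $p$ are therefore exactly those listed, so $p$ does not change sign on $\Omega$. Since $\int p\,d\mu=(\rho,\varphi_\theta)=\|\rho\|^2>0$, we obtain $p\ge0$ on $\Omega$.

There is no endpoint node, because it would be a simple zero of $p$ and moving it inward would decrease $\|\rho\|$. For $\theta=0$ there is also no node outside $[u_-,u_+]$. At such a node a simple root of $V$ would suffice, leaving $p$ at most $z-1$ zeros.

Finally, $p\ge0$ gives $(\rho,S_-)\ge0$. Hence, for $0<\delta\le\theta$,

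$$E(\theta-\delta)\le\|\rho-\delta S_-\|^2\le E(\theta)+\delta^2\|S_-\|^2 .$$

Summing over finer and finer partitions of $[0,1]$ gives $E(0)\le E(1)\le\|\varphi_1-S_+\|^2=\|\varphi-S\|^2$. A minimizer for $\theta=0$ is the required $\tilde S$. ∎

The next lemma supplies a function that compares arbitrary nodes with nodes equally spaced in $\ln u$. Its construction follows the method of [14].

**Lemma 2.** *For all $h,\varepsilon>0$ there is a continuous, integrable, positive definite function $M\le R$ such that*

$$h\left(\tfrac14-M(0)\right)+\int_{\mathbb R}M\ \ge\ \Psi(h)-\varepsilon.$$

*Proof.* The product formula for $\cosh$ gives

$$F(y):=R(h\sqrt y)=\frac14\prod_{j\ge1}\Big(1+\frac{h^2y}{\pi^2(2j-1)^2}\Big)^{-2}.$$

Thus $4F$ is the Laplace transform of a convergent sum of independent gamma variables. For $z>0$, the operation $F\mapsto(F(y)-F(z))/(1-y/z)$ preserves Laplace transforms of finite nonnegative measures, because

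$$\frac{e^{-yv}-e^{-zv}}{1-y/z}=z\int_0^ve^{-yv'}e^{-z(v-v')}\,dv'.$$

Let $z_{2j-1}=z_{2j}=j^2$ for $j\ge1$. Fix an integer $m$, and define

$$F_{2m}=F,\qquad F_{i-1}(y)=\frac{F_i(y)-F_i(z_i)}{1-y/z_i},\qquad\Pi_i(x)=\prod_{l>i}\Big(1-\frac{x^2}{z_l}\Big).$$

All the $F_i$ are nonnegative, and $\Pi_0(x)=(\sin\pi x/\pi x)^2$. Telescoping gives

$$R(hx)\,\Pi_{2m}(x)=M(hx)+F_0(x^2)\,\Pi_0(x),\qquad M(hx):=\sum_{i=1}^{2m}F_i(z_i)\,\Pi_i(x). \tag{13}$$

Cauchy's beta integral states that

$$\prod_{l>j}\Big(1-\frac{x^2}{l^2}\Big)=4^j\binom{2j}j^{-1}\int_{-1/2}^{1/2}\cos^{2j}(\pi\xi)\,e^{2\pi\mathrm ix\xi}\,d\xi .$$

Each $\Pi_i$ is a product of two such functions. It is therefore $O(x^{-2})$, and is the Fourier transform of a continuous probability density that vanishes outside $(-1,1)$. Hence $M$ is positive definite, and Poisson summation gives $\int M=h\sum_jM(jh)$.

Since $0\le\Pi_{2m}\le1$, (13) gives $M\le R$. It also gives $M(jh)=R(jh)\Pi_{2m}(j)$ for integers $j\ne0$. Therefore

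$$h\left(\tfrac14-M(0)\right)+\int M=hR(0)+h\sum_{j\ne0}R(jh)\,\Pi_{2m}(j).$$

This tends to $\Psi(h)$ as $m\to\infty$, by dominated convergence. ∎

**Lemma 3.** *Fix a continuous, integrable, positive definite $M\le R$, and put $\alpha=\frac14-M(0)$ and $\beta=\int M$. There is $\delta_\kappa\to0$ such that the following hold for all $n$, with $\gamma_n=(1-\delta_\kappa)(\alpha/n+\beta/L)$.*

*(i) If $S=\sum_{j\le n}c_jg_{u_j}$ with $c_j\ge0$ and $u_j\in[u_-,u_+]$, then $\|S\|^2\ge\gamma_n(\sum_jc_j)^2$.*

*(ii) Every $n$-term sum satisfies $\|S\|^2\ge\gamma_n(S,\varphi)^2$.*

*Proof.* (i) Note that $\alpha,\beta\ge0$. For $u\in[u_-,u_+]$ we have

$$g_u(\lambda)\le e^{1-b}g_u(e^b\lambda)\quad(\lambda\le1/\kappa),\qquad g_u(\lambda)\le e^{1-b}g_u(e^{-b}\lambda)\quad(\lambda\ge1).$$

The same inequalities hold for $S$. Put $x_j=\ln u_j\in[b,L-b]$ and $c=\sum c_j$. Scale invariance of $d\lambda/\lambda$ and (11) give

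$$\frac{\|S\|^2}{1-2e^{2-2b}}\ \ge\ \sum_{j,l}c_jc_lR(x_j-x_l)\ \ge\ \alpha\sum_jc_j^2+\sum_{j,l}c_jc_lM(x_j-x_l).$$

The first term is at least $\alpha c^2/n$, and the second is nonnegative. If $\beta>0$, the Cauchy–Schwarz inequality for the kernel $M$ bounds the second term below by

$$\frac{\big(\sum_jc_j\int_0^LM(x_j-y)\,dy\big)^2}{\int_0^L\int_0^LM(y-y')\,dy\,dy'}=\frac{c^2(\beta+o(1))^2}{L(\beta+o(1))}.$$

The errors are uniform in the sum $S$, because $M$ is integrable and $b\to\infty$.

(ii) We may assume $\gamma_n>0$. Take $\tilde S=\sum c_jg_{u_j}$ from Lemma 1, and put $c=\sum c_j$. By (10) and (i),

$$2(S,\varphi)-\|S\|^2\le2(\tilde S,\varphi)-\|\tilde S\|^2\le2c-\gamma_nc^2\le1/\gamma_n .$$

Apply this to all real multiples of $S$ and maximize the left side. ∎

The last lemma will show that $K$ positively weighted brothers can save only about $\ln K$ of the $L$ units of $\ln\lambda$.

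**Lemma 4.** *Let $\mu$ be a nonnegative measure of mass $m$ with at most $K$ atoms, all in $[u_+,\infty)$, and no other mass. Put $\mu^*(\tau)=\max_{u_-\le u\le u_+}\mu((\tau,\tau+u])/u$. Then*

$$\int_0^\infty\mu^*(\tau)\,d\tau\ge m\,(L-2b-1-\ln K).$$

*Proof.* Assume $m>0$, let $C_k$ be the masses of the atoms, and fix a level $y\ge m/u_+$. Let $q$ be the rightmost atom, and let $\ell>0$ be the smallest number with $\mu([q-\ell,q])\le y\ell$. As a function of $\ell$, the left side jumps only upward. Hence equality holds and $q-\ell$ is not an atom.

Repeat this with the atoms to the left of $q-\ell$. We obtain disjoint intervals $(q-\ell,q]$ that cover all atoms. Each has mass $y\ell$, so $\ell\le u_+\le q$.

In each interval, $\mu^*(q-u)>y$ for all but finitely many $u\in[u_-,\ell)$. Since $x\mapsto(x-u_-)_+$ is superadditive,

$$\big|\{\tau\ge0:\mu^*(\tau)>y\}\big|\ge\sum_{\text{intervals}}(\ell-u_-)_+\ge\sum_k(C_k/y-u_-)_+ .$$

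Integrating over $y\ge m/u_+$ gives at least $\sum_kC_k\left[\ln(u_+/u_-)-1-\ln(m/C_k)\right]$. Finally, $\sum_kC_k\ln(m/C_k)\le m\ln K$. ∎

## 5 Results and Discussion

Put

$$\Lambda(h)=\sigma_B^2\,\Psi(h)+\sigma_J^2\,h/4 .$$

Below, $\sim$ means that the ratio tends to one as $\kappa\to\infty$. The positive integers $P$ and $K$ may depend on $\kappa$.

**Theorem.** *In the model of Section 3, with $\Phi$ defined by (3):*

*(a) If $\ln K=o(L)$, then $\Phi_+(P,K)\sim\Lambda(L/P)$.*

*(b) $\Phi_\pm(P,1)\sim\Lambda(L/P)$.*

*(c) If $\sigma_J=0$, then $\Phi_\pm(P,K)\sim\sigma_B^2\,\Psi(L/(PK))$ for every $K$.*

*All the lower bounds hold for the spectrum $\nu(d\lambda)=d\lambda/(L\lambda)$, with $\liminf$ in place of $\limsup$. The upper bounds are attained by designs that depend only on $t$, $\kappa$, $P$ and $K$.*

For the comparison made in [2], let $\Phi_{\rm time}(K)$ be (3) for one student with $K$ brothers and positive weights. Let $\Phi_{\rm space}(K)$ be (3) for $K$ students with one brother each, with either positive or real weights.

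**Corollary.** *If $K=o(\ln\kappa)$, then*

$$\Phi_{\rm time}(K)\sim\frac{(\sigma_B^2+\sigma_J^2)\ln\kappa}4,\qquad\Phi_{\rm space}(K)\sim\frac{(\sigma_B^2+\sigma_J^2)\ln\kappa}{4K}.$$

*Uniform weights attain the second value.*

We prove the lower bounds first and then give two constructions.

### 5.1 Lower bounds

Take $\nu(d\lambda)=d\lambda/(L\lambda)$. Since $G$ is positive semidefinite, (8) gives

$$2D\ge\frac{\|1-r\|^2}{\kappa L}+\frac1L\int_0^tQ(s)\,ds,\qquad Q=\sigma_B^2\|w\|^2+\sigma_J^2\sum_a\|w_a\|^2. \tag{14}$$

Fix $\kappa$. It suffices to consider sequences of designs with $t\to\infty$ and $tD$ bounded. Along such a sequence, $\|1-r\|\to0$.

Fix $M$ as in Lemma 3 with $\alpha+\beta>0$, and put $\alpha'=\sigma_B^2\alpha+\sigma_J^2/4$ and $\beta'=\sigma_B^2\beta$. Choose $\delta_\kappa$ so that Lemma 3 holds both for this $M$ and for $M=0$. Let $K'=K$ for real weights, and $K'=1$ for positive weights with $\ln K=o(L)$.

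We will find a function $c(s)$, vanishing when $P(s)=0$, such that

$$Q(s)\ge(1-\delta_\kappa)\Big(\frac{\alpha'}{K'P(s)}+\frac{\beta'}L\Big)c(s)^2\quad\text{when }P(s)>0,\qquad\liminf_{t\to\infty}\int_0^tc\,ds\ge(1-o(1))L. \tag{15}$$

**Real weights.** Take $c=(w,\varphi)$. By (7), $w$ is a $KP(s)$-term sum and each $w_a$ is a $K$-term sum. Apply Lemma 3(ii) to $w$, and apply it with $M=0$ to each $w_a$. Since $\sum_a(w_a,\varphi)^2\ge c^2/P(s)$, the first part of (15) follows. The second part follows from $\int c\,ds=(r,\varphi)\to(1,\varphi)$ and (10).

**Positive weights.** Let $\mu_a=\sum_{k:\tau_{ak}\ge u_+}C_{ak}\delta_{\tau_{ak}}$, and put

$$c_a(s)=\eta_a(s)\,\mu_a^*(\tau_a(s)),\qquad c=\sum_ac_a.$$

If $u_a$ attains the maximum in $\mu_a^*(\tau_a(s))$, then (7) gives $w_a\ge c_ag_{u_a}\ge0$ for every $\lambda$. Apply Lemma 3(i) to $\sum_ac_ag_{u_a}$, and apply it with $M=0$ to each term. This gives the first part of (15) as before.

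By Lemma 4, $\int c\,ds\ge m(L-2b-1-\ln K)$, where $m$ is the total mass of the $\mu_a$. It remains to show that $\liminf m\ge1$.

The function $r$ is nondecreasing and $\|1-r\|\to0$. Hence $r(1/4)\to1$ and $r(1/2)\to1$. Let $r_0$ be the part of $r$ contributed by brothers with $\tau_{ak}<u_+$. Then

$$r(1/2)-r(1/4)\ge r_0(1/2)-r_0(1/4)\ge e^{-u_+/4}\,r_0(1/4).$$

So $r_0(1/4)\to0$, and $m\ge r(1/4)-r_0(1/4)\to1$. This proves (15).

**Integration over time.** The function $n\mapsto(\alpha'/n+\beta'/L)^{-1}$, taken to be zero at $n=0$, is concave and nondecreasing. The Cauchy–Schwarz inequality, Jensen's inequality and (2) give

$$(1-\delta_\kappa)\Big(\int_0^tc\,ds\Big)^2\le t\,\Big(\frac{\alpha'}{K'P}+\frac{\beta'}L\Big)^{-1}\int_0^tQ\,ds.$$

With $h=L/(K'P)$, (14) and (15) now yield

$$\liminf_{t\to\infty}2tD\ge(1-o(1))\left[\sigma_B^2(\alpha h+\beta)+\sigma_J^2h/4\right]. \tag{16}$$

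Every sequence $\kappa\to\infty$ has a subsequence on which $h\to h_0\in[0,\infty]$. On that subsequence we choose $M$ as follows.

- If $h_0=\infty$, take $M=0$. Then $\alpha h+\beta=h/4\sim\Psi(h)$.
- If $h_0=0$, take $M=R$. Then $\alpha h+\beta=1\sim\Psi(h)$.
- Otherwise, take $M$ from Lemma 2 for $h_0$, and let $\varepsilon\to0$ after $\kappa\to\infty$.

In each case (16) gives the lower bound $(1-o(1))\Lambda(h)$. This proves the lower bounds in (a), (b) and (c).

### 5.2 Staggered annealing in the space domain

All students in this construction follow the same decreasing schedule, but they start at different times. Put $Y=L+2b+2$ and

$$U(y)=\begin{cases}\kappa e^b/y,&0<y\le1,\\ \kappa e^{b+1-y},&1\le y\le Y-1,\\ e^{-b}(Y-y),&Y-1\le y\le Y.\end{cases}$$

Take $A$ students and a spacing $d>0$, and put $v=(Y+(A-1)d)/t$. Student $a=0,\dots,A-1$ has *age* $y=vs-ad$ at time $s$. Its learning rate is $v|U'(y)|$ for $t^{-1/6}\le y\le Y$, and zero otherwise. We average the final students with weights $1/A$.

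While student $a$ is active,

$$w_a=\frac vA\,k_\lambda(y),\qquad k_\lambda=\lambda|U'|e^{-\lambda U}.$$

Extend $k_\lambda$ by zero outside $(0,Y)$, and let $\gamma(y)=g_{\kappa e^{b+1-y}}(\lambda)$. On $[1,Y-1]$ we have $k_\lambda=\gamma$. On the last unit interval, $k_\lambda\le e^{-b}$. On the first, $k_\lambda=z^{-1}(z/y)^2e^{-z/y}\le e^{-b}$, where $z=\lambda\kappa e^b\ge e^b$. Thus, for all $\lambda\in[1/\kappa,1]$,

$$0\le k_\lambda\le\gamma+e^{-b}\left(\mathbf 1_{[0,1]}+\mathbf 1_{[Y-1,Y]}\right). \tag{17}$$

Let $t\to\infty$ with $\kappa$, $A$ and $d$ fixed. Since $\tau_a(t)=\kappa e^bt^{1/6}$, the first two terms of (8) are $o(1/t)$. All rates are $O(t^{-2/3})$. By (9), $G_{aa}$ is bounded and tends to zero at every fixed positive age. Dominated convergence in the variable $vs$ shows that the $G$ term of (8) is also $o(1/t)$.

For the remaining terms, define

$$\|f\|_d^2=\int_0^d\Big(\sum_{j\in\mathbb Z}f(y+jd)\Big)^2dy=\sum_{j\in\mathbb Z}\int_{\mathbb R}f(y)f(y+jd)\,dy.$$

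Expanding the square gives $\int w^2ds\le(v/A)\|k_\lambda\|_d^2$.

Since $g_u(\lambda)$ depends only on $\lambda u$, (11) gives $\|\gamma\|_d^2=\Psi(d)/d$. The indicator of a unit interval has squared norm at most $1+1/d\le5\Psi(d)/d$. By (17),

$$\|k_\lambda\|_d^2\le(1+5e^{-b})^2\,\frac{\Psi(d)}d,\qquad\int k_\lambda^2\,dy\le\frac{(1+5e^{-b})^2}4,$$

where the second bound follows from the first as $d\to\infty$. Therefore, for every spectrum,

$$\limsup_{t\to\infty}2tD\le(1+5e^{-b})^2\,\frac{Y+(A-1)d}{Ad}\,\Lambda(d). \tag{18}$$

Take $d=Y/P$ and $A=\lceil PL\rceil$. The load is at most $AP/(P+A-1)\le P$, and the middle factor of (18) tends to one. Since $\Lambda(h)/h$ is decreasing, $\Lambda(d)\le(Y/L)\Lambda(L/P)$. This completes (a) and (b).

For the Corollary, take $A=K$ and $d=\sqrt{L/K}$. Then $d\to\infty$ and $Kd=o(L)$, so the right side of (18) is asymptotic to $(\sigma_B^2+\sigma_J^2)L/(4K)$. The case $A=1$ gives the upper bound for the time domain. The matching lower bounds are (b) with $P=K$ and (a) with $P=1$. ∎

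### 5.3 Real weights in both domains

It remains to prove the upper bound in (c), so let $\sigma_J=0$. The idea is to perform one Newton step. The difference between two students stores a gradient, and their brothers multiply this difference by an approximation of $H^{-1}$. Exponential sums for $1/\lambda$ [16] and inversion through products of sampled Hessians [17] are known devices. Here both are realized by students that only follow (1).

Put

$$d=\frac{L+2b}{PK},\qquad I=\lceil L^5\rceil,\qquad\Delta=\frac dI,\qquad u_j=e^{-b+j\Delta},\qquad C_j=e^b\Delta\,u_j\qquad(0\le j<IPK).$$

For each $i=0,\dots,I-1$, divide the $PK$ indices $j\equiv i\pmod I$ into $P$ groups of size $K$. Give each group two students, a *worker* and a *twin*. Add one *base student*. Learning has three stages.

1. For a time $t_1=t/(IL)$, every student follows the schedule of Section 5.2 with $A=1$ and horizon $t_1$. The base student is then saved with weight $1$.
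2. A time $t_2=(1-4/L)t$ is divided into $I$ equal rounds. In round $i$, only the $P$ workers belonging to $i$ learn, at the constant rate $e^{-b}I/t_2$.
3. All workers and twins learn at the rate $t^{-2/3}$. For each $j$, the worker and twin of its group are saved at time $u_jt^{2/3}$ after the start of this stage, with weights $C_j$ and $-C_j$.

Stage 3 lasts $O(t^{2/3})$, so the stages fit in $[0,t]$ for large $t$. There are at most $3IP$ students. The load is therefore at most $3P/L+P(1-4/L)+O(t^{-1/3})\le P$.

The weights sum to one and do not depend on $t$, and every $\tau_{ak}$ is at least $\kappa e^bt_1^{1/6}$. So the first two terms of (8) are $o(1/t)$.

In stage 1 the $G$ term is $o(1/t)$, as in Section 5.2. Afterwards $G=O(t^{-2/3})$ by (9). We have $w_a=O(1/t)$ in stage 2 and $w_a=O(t^{-2/3})$ in stage 3, so these stages contribute $O(t^{-5/3})$ and $O(t^{-4/3})$ to the $G$ term. Only $\sigma_B^2\int w^2ds$ remains. To bound it, we use that $x\mapsto g_{e^x}(\lambda)$ has integral $1$ and total variation less than $1$.

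**Stage 1.** Let $w_0$ be (7) for the base student. Each worker accumulates an integrated rate $e^{-b}$ in stage 2. Hence

$$w=w_0\,(1-\chi),\qquad\chi=\frac{1-e^{-\lambda e^{-b}}}{\lambda e^{-b}}\ \Delta\sum_jg_{u_j}(\lambda).$$

The Riemann sum $\Delta\sum_jg_{u_j}$ is within $\Delta$ of $e^{-\lambda e^{-b}}-e^{-\lambda\kappa e^b}\in[1-2e^{-b},1]$. Thus $|1-\chi|=O(\Delta+e^{-b})$. Section 5.2 gives $\int w_0^2\,ds=O(L/t_1)$. The constants here are absolute, so

$$t\int_{\text{stage 1}}w^2ds=O\!\left(IL^2(\Delta^2+e^{-2b})\right)=O\!\left(L^{-1}+L^7e^{-2\sqrt L}\right)=o(1).$$

**Stage 2.** Define the $d$-periodic function $W(x)=d\sum_{l\in\mathbb Z}g_{\exp(x-b+ld)}(\lambda)$. In round $i$, (7) gives $0\le w\le W(i\Delta)/t_2$.

By (11), the mean of $W^2$ over a period is $\Psi(d)$. Also $W\le1+d$, and its variation over a period is at most $d$. Therefore

$$t_2\int_{\text{stage 2}}w^2ds\le\frac1I\sum_{i<I}W(i\Delta)^2\le\Psi(d)+\frac{2d(1+d)}I=\Psi(d)+o(1).$$

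**Stage 3.** The contributions of each worker and its twin to (7) cancel, so $w=0$.

All these bounds are uniform in $\lambda$. Since $\Psi(d)\le(1+2b/L)\Psi(L/(PK))$, they give

$$\limsup_{t\to\infty}2tD\le(1+o(1))\,\sigma_B^2\,\Psi(L/(PK))$$

for every spectrum. This completes the proof of the Theorem. ∎

### 5.4 Comparison of the two domains

Equation (12) gives the following values.

| $h$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $\Psi(h)$ | 1.002 | 1.144 | 1.530 | 2.005 |

Consider noiseless students with positive weights and $K=\kappa^{o(1)}$. The loss relative to the statistical limit stays bounded exactly when $P$ is at least of order $\ln\kappa$. At $P\sim\frac12\ln\kappa$ it is asymptotically about $0.2\%$. At $P=1$, which includes any number of students trained on disjoint examples, the ensemble is asymptotically no better than one student.

The reason is visible in (7). At a given time, one student puts useful weight on a band of bounded width in $\ln\lambda$, so the example is wasted in most directions. Students at different stages of annealing use the same example in different bands. Sharing examples makes identically scheduled students similar, as observed in [2], but it is the source of the gain for staggered students.

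Positivity of the weights is essential in (a). With $\sigma_J=0$, $P=1$ and $K=\lceil L^2\rceil$, positive weights lose a factor asymptotic to $L/4$. The design of Section 5.3 asymptotically attains the statistical limit with the same $P$ and $K$, using $O(L^7)$ members in total.

Finally, (8) reverses the factor two even for the isotropic inputs of [2], once excess errors are compared at equal $t$. One student with any schedule, brothers and real weights satisfies

$$2D\ge(1-r)^2+\frac{(\sigma_B^2+\sigma_J^2)r^2}t\ge\frac{\sigma_B^2+\sigma_J^2}{t+\sigma_B^2+\sigma_J^2}.$$

Now take $K$ students with $\eta_a=1/(1+s)$ and uniform weights. Then $w_a=1/(K(1+t))$, and (6) and (9) give $G=O(1/(1+s))$. Hence $2tD\to\sigma_B^2+\sigma_J^2/K$. For $\sigma_B=\sigma_J$ and $K\to\infty$, this is half the best value for the time domain.

## 6 Conclusion

We determined the worst-case excess error of optimally scheduled ensembles of linear perceptrons, in the successive limits $N\to\infty$, $t\to\infty$ and $\kappa\to\infty$. With positive weights and $\kappa^{o(1)}$ brothers per student, $2tD$ is asymptotic to $\Lambda((\ln\kappa)/P)$. With real weights and noiseless students, it is asymptotic to $\sigma_B^2\Psi((\ln\kappa)/(PK))$. For positively weighted ensembles of $K=o(\ln\kappa)$ members, the space domain is $K$ times as effective as the time domain.

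These results concern students that do not communicate, with schedules and weights fixed in advance. They do not restrict a running average of all iterates, which has unboundedly many brothers. For real weights with $K>1$ and $\sigma_J>0$, we proved only the lower bound $(1-o(1))\Lambda((\ln\kappa)/(PK))$.
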